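\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfgs}{\mathrm{BFGS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}} \def\e{\bm{e}}
\def\u{\bm{u}} \def\v{\bm{v}} \def\w{\bm{w}}
\def\A{\bm{A}} \def\B{\bm{B}} \def\D{\bm{D}} \def\G{\bm{G}}
\def\I{\bm{I}} \def\K{\bm{K}} \def\Q{\bm{Q}} \def\X{\bm{X}} \def\Y{\bm{Y}}
\def\T{\mathsf{T}} \def\Rn{\mathbb{R}} \def\cO{\mathcal{O}} \def\cN{\mathcal{N}}
\def\zero{\mathbf{0}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
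\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the\\ Sharpened Lazy Incremental Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $n$ smooth, strongly convex functions in $d$ dimensions can be minimized at a cost of $\cO(d^2)$ per iteration by the Sharpened Lazy Incremental Quasi-Newton (SLIQN) method of Lahoti, Senapati, Rajawat and Koppel. Their main theorem bounds the local error in epoch $k$ by $\epsilon(1-\frac{\mu}{dL})^{(k+1)(k+2)/2}$. The existing proof tracks a trace potential and passes through a linear rate and a mean-superlinear rate before it reaches this bound. We give a self-contained proof that reaches it in one induction. The key observation is that the greedy BFGS update contracts the log-determinant of the Hessian approximation, relative to the Hessian, by the factor $1-\frac{\mu}{dL}$. In this measure the classic update can be discarded by monotonicity, and the rescaling and the movement of the Hessian together cost one additive term. The proof takes less than two pages, quotes no Quasi-Newton results, and covers every initialization covered by the original proof.
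\end{abstract}

\section{INTRODUCTION}

This paper concerns the problem
\begin{align}\label{eq:prob}\tag{$\mathcal{P}$}
\x^\star=\argmin_{\x\in\Rn^d}\frac1n\sum_{i=1}^n f_i(\x),
\end{align}
in which the Hessians of the components $f_i$ are Lipschitz continuous and have eigenvalues in $[\mu,L]$, with $\mu>0$. Fitting a regularized model to $n$ observations is a typical instance. For large $n$ one prefers incremental methods, which query one component per iteration and rely on stored information about the others. A pass over all the components is called an epoch.

The Incremental Quasi-Newton (IQN) method of \citet{iqn} costs $\cO(d^2)$ per iteration and converges superlinearly, but its guarantee is asymptotic. \citet{sliqn} obtained an explicit rate at the same cost with Sharpened Lazy IQN (SLIQN). They proved that, from a good initialization, the error in epoch $k$ is at most $\epsilon(1-\frac{\mu}{dL})^{(k+1)(k+2)/2}$.

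The difficulty in such a theorem is that the iterates and the Hessian approximations each converge only if the other does. The existing proof deals with this in stages. It derives a recursion with varying coefficients for a trace potential, using strong self-concordance, and unrolls it over the history of each component. An induction then gives a linear rate. That rate is substituted back to obtain a mean-superlinear inequality, and another induction turns the inequality into the theorem. This raises a question:

\medskip
\textit{Is there a single invariant, preserved by each iteration of SLIQN, from which the superlinear rate can be read off?}
\medskip

We show that there is. We measure the error of an approximation $\G\succeq\A$ of a Hessian $\A$ by $V=\ln\det\G-\ln\det\A$. No BFGS update towards $\A$ increases $V$, and by the weighted AM--GM inequality the greedy update multiplies it by at most $q=1-\frac{\mu}{dL}$. The rescaling of $\G$ by $(1+\alpha)^2$ that SLIQN performs, and the move to a new Hessian, only add to $V$. The whole effect of visiting a component is therefore
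\[
V_+\le q\,(V+4d\alpha).
\]
Since $\alpha$ decays geometrically, $V+C\alpha$ contracts by $q$ for a suitable constant $C$. This fact and the desired bound on the iterates form an invariant. The preliminary linear rate, the mean-superlinear rate and the unrolled recursion are no longer needed, and neither are self-concordance and Banach's lemma.

\section{RELATED WORK}

Superlinear incremental methods include the Newton-type method of \citet{nim}, IQN, and the greedy variant of IQN by \citet{igs}. SLIQN follows a classic BFGS update with a greedy one, a combination due to \citet{sharpened}. After SLIQN, \citet{lisr} obtained a rate free of the condition number by using greedy SR1 updates. Their analysis has the same stages as that of \citet{sliqn}; see Table~\ref{tb:proofs}. These two are the closest proofs to ours, and we know of no other proof of the SLIQN theorem. Like both, we start from the expression for the error of one step that underlies \citet[Lemma~2]{iqn}.

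Greedy updates were introduced by \citet{greedy}, who proved that they contract the trace potential $\sigma$ by the factor $q$. From that work come the rescaling that keeps the approximation above the Hessian, and the idea of bounding the best coordinate by an average over coordinates. The potential $V$ is the log-det barrier that \citet{newresults} used for classic updates, and determinants in BFGS analysis are older still \citep{byrd}. Recently, \citet{kumada} analyzed a non-incremental BFGS method whose directions come from extreme generalized eigenvectors. Their error measure coincides with $V$ when $\G\succeq\A$, and the movement of the Hessian enters their recursion additively as well. They absorb it by adding a decaying term to the potential, a device also used by \citet{greedy} and adopted here. To our knowledge, the contraction of $V$ by the factor $q$ under the coordinate greedy rule has not been recorded before.

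Finally, our induction moves the components one at a time through a sequence of sets. This pattern is familiar from the theory of asynchronous iterations \citep{bertsekas}.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Method & Potential & Rates established in turn\\
\hline
\citet{sliqn} & SLIQN & weighted trace & linear, mean-superlinear, superlinear\\
\citet{lisr} & LISR & normalized trace & linear, mean-superlinear, superlinear\\
This work & SLIQN & log-determinant & superlinear\\
\hline
\end{tabular}
\caption{Proofs of explicit rates for lazy incremental Quasi-Newton methods.}
\label{tb:proofs}
\end{table}

\section{NOTATION AND PRELIMINARIES}

We write $[n]=\{1,\dots,n\}$, and $\e_1,\dots,\e_d$ for the standard basis. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order on symmetric matrices.

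\subsection{BFGS Updates}
For $\G,\A\succ\zero$ and $\u\ne\zero$, the BFGS update of $\G$ towards $\A$ and the greedy direction are
\begin{align*}
\bfgs(\G,\A,\u)\coloneqq\G-\frac{\G\u\u^\T\G}{\ip{\u}{\G\u}}+\frac{\A\u\u^\T\A}{\ip{\u}{\A\u}},
\qquad
\bar\u(\G,\A)\in\argmax_{\u\in\{\e_1,\dots,\e_d\}}\frac{\ip{\u}{\G\u}}{\ip{\u}{\A\u}}.
\end{align*}
Ties are broken arbitrarily, and $\bfgs(\G,\A,\zero)\coloneqq\G$.

\subsection{Error Measures}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\A^{-1/2}\G\A^{-1/2}$, and define
\begin{align*}
\sigma(\G,\A)&\coloneqq\Tr(\A^{-1}\G)-d=\sum_j(\lambda_j-1),&
V(\G,\A)&\coloneqq\ln\frac{\det\G}{\det\A}=\sum_j\ln\lambda_j.
\end{align*}
If $\G\succeq\A$, then every $\lambda_j$ is at least $1$, and hence at most the product of all of them. Together with $\ln\lambda\le\lambda-1$, this gives
\begin{align}\label{eq:basic}
\G\succeq\A\quad\Longrightarrow\quad 0\le V(\G,\A)\le\sigma(\G,\A)\quad\text{and}\quad\G\preceq e^{V(\G,\A)}\A.
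\end{align}

\section{THE SLIQN ALGORITHM}

SLIQN stores a point $\z_i$ and a matrix $\D_i$ for each component. These define a quadratic model of $f_i$, and iteration $t$ minimizes the sum of the models:
\begin{align}\label{eq:step}
\x^t=\Big(\sum_{j=1}^n\D_j\Big)^{-1}\sum_{j=1}^n\big(\D_j\z_j-\nabla f_j(\z_j)\big).
\end{align}
Write $t=kn+i$ with $k\ge0$ and $i\in[n]$, so that $k=\lfloor (t-1)/n\rfloor$ is the epoch. The iteration then visits component $i$ and applies a classic and a greedy update to its matrix:
\begin{equation}\label{eq:visit}
\begin{aligned}
\Q&=\bfgs\big(\D_i,\,(1+\alpha_k)\K,\,\x^t-\z_i\big),\qquad
\K=\int_0^1\nabla^2f_i\big(\z_i+\tau(\x^t-\z_i)\big)\,d\tau,\\
\B_+&=\bfgs\big(\Q,\,\nabla^2f_i(\x^t),\,\bar\u(\Q,\nabla^2f_i(\x^t))\big).
\end{aligned}
\end{equation}
The corrections $\alpha_k$ depend on the Lipschitz constant $\tilde L$ of the Hessians and on two parameters $\epsilon>0$ and $\rho$:
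\begin{align*}
\alpha_k\coloneqq M\sqrt L\,\epsilon\rho^k,\qquad M\coloneqq\tilde L\mu^{-3/2},\qquad 0<\rho<q\coloneqq1-\frac{\mu}{dL}.
\end{align*}
Algorithm~\ref{alg:sliqn} is Algorithm~2 of \citet{sliqn}, written epoch by epoch. They attain the $\cO(d^2)$ cost by carrying out the rescaling lazily, which does not affect the iterates.

\begin{algorithm}[h]
\caption{SLIQN \citep{sliqn}}\label{alg:sliqn}
\begin{algorithmic}[1]
\STATE Given $\x^0$ and matrices $\I_i^0\succeq\nabla^2f_i(\x^0)$, set $\z_i\gets\x^0$ and $\D_i\gets(1+\alpha_0)^2\I_i^0$ for all $i\in[n]$.
\FOR{$k=0,1,2,\dots$}
\FOR{$i=1,\dots,n$}
\STATE With $t=kn+i$, compute $\x^t$ by \eqref{eq:step} and $\B_+$ by \eqref{eq:visit}.
\STATE Set $(\z_i,\D_i)\gets(\x^t,\B_+)$.
\ENDFOR
\STATE Set $\D_j\gets(1+\alpha_{k+1})^2\D_j$ for all $j\in[n]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS OF ALGORITHM \ref{alg:sliqn}}

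\subsection{Assumptions}
The following are the assumptions of \citet{sliqn}, with the first in its equivalent Hessian form. They are in force throughout.

\begin{assumption}[Strong convexity and smoothness]\label{ass:1}
$\mu\I\preceq\nabla^2f_i(\x)\preceq L\I$ for all $\x\in\Rn^d$ and $i\in[n]$.
\end{assumption}
\begin{assumption}[Lipschitz Hessians]\label{ass:2}
$\norm{\nabla^2f_i(\x)-\nabla^2f_i(\y)}\le\tilde L\norm{\x-\y}$ for all $\x,\y\in\Rn^d$ and $i\in[n]$.
\end{assumption}

\subsection{Convergence Lemmas}
The argument has three parts. Lemma~\ref{lem:bfgs} describes the effect of a BFGS update on $V$. Lemma~\ref{lem:step} shows that accurate stored pairs produce a more accurate iterate. Lemma~\ref{lem:visit} shows that such an iterate produces a more accurate stored pair. Theorem~\ref{thm:main} follows by applying the last two in turn.

\begin{lemma}\label{lem:bfgs}
Let $\G\succeq\A\succ\zero$ and $\G_+=\bfgs(\G,\A,\u)$.
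\begin{enumerate}
\item[(a)] For every $\u$, we have $\G_+\succeq\A$ and $\det\G_+\le\det\G$.
\item[(b)] If $\mu\I\preceq\A\preceq L\I$ and $\u=\bar\u(\G,\A)$, then $V(\G_+,\A)\le q\,V(\G,\A)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:bfgs} contains the proof. Part (a) is classical, and part (b) is the analogue for $V$ of \citet[Theorem~2.5]{greedy}. The determinant suits the greedy rule because an update divides it by $\ip{\u}{\G\u}/\ip{\u}{\A\u}$, which is the ratio that the rule maximizes.

To state the invariant, let
\begin{align*}
r_k\coloneqq\rho^kq^{k(k-1)/2}\norm{\x^0-\x^\star},\qquad
C\coloneqq\frac{4dq}{q-\rho},\qquad
\delta\coloneqq\ln\Big(1+\frac{\rho\mu}{L}\Big).
\end{align*}
We assume from now on that $\norm{\x^0-\x^\star}\le\epsilon$. Since $\mu\alpha_k=\tilde L\sqrt{L/\mu}\,\epsilon\rho^k$, we have
\begin{align}\label{eq:radii}
r_{k+1}=\rho q^kr_k\le r_k\qquad\text{and}\qquad\tilde Lr_k\le\mu\alpha_k.
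\end{align}
The invariant says that, after $k$ visits, the point and the unscaled matrix of component $i$ lie in
\begin{align*}
\cN_i^k\coloneqq\Big\{(\z,\B):\ \norm{\z-\x^\star}\le r_k,\quad\B\succeq\nabla^2f_i(\z),\quad V\big(\B,\nabla^2f_i(\z)\big)+C\alpha_k\le\delta q^k\Big\}.
\end{align*}

\begin{lemma}\label{lem:step}
Let $k\ge0$. Suppose that for each $j\in[n]$ there are an integer $m\ge k$ and a matrix $\B$ such that $(\z_j,\B)\in\cN_j^m$ and $\B\preceq\D_j\preceq(1+\alpha_m)^2\B$. Then \eqref{eq:step} is well defined, and $\norm{\x^t-\x^\star}\le r_{k+1}$.
\end{lemma}

We prove this in Appendix~\ref{app:step}. It takes the place of \citet[Lemmas~1 and~3]{sliqn}. The inverse in \eqref{eq:step} needs no perturbation argument, because every $\D_j$ dominates a Hessian.

\begin{lemma}\label{lem:visit}
Suppose that $(\z_i,\B)\in\cN_i^k$, $\D_i=(1+\alpha_k)^2\B$ and $\norm{\x^t-\x^\star}\le r_{k+1}$. Then the matrix $\B_+$ in \eqref{eq:visit} satisfies $(\x^t,\B_+)\in\cN_i^{k+1}$.
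\end{lemma}

The proof is in Appendix~\ref{app:visit}. With the trace potential, a visit gives $\sigma_+\le q\big((1+\alpha_k)^4(\sigma+d)-d\big)$, which \citet[Appendix~B]{sliqn} unroll over all earlier visits. With $V$, it gives $V_+\le q(V+4d\alpha_k)$, and the choice of $C$ absorbs the last term exactly.

\begin{theorem}[{\citealp[Theorem~1]{sliqn}}, with explicit constants]\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and let $0<\rho<q$. Let $\epsilon,\sigma_0>0$ be small enough that
\begin{align}\label{eq:small}
\sigma_0+CM\sqrt L\,\epsilon\le\ln\Big(1+\frac{\rho\mu}{L}\Big).
\end{align}
Suppose that $\norm{\x^0-\x^\star}\le\epsilon$ and $\sigma(\I_i^0,\nabla^2f_i(\x^0))\le\sigma_0$ for all $i\in[n]$. Then Algorithm~\ref{alg:sliqn} is well defined, and for every $t\ge1$, with $k=\lfloor(t-1)/n\rfloor$,
\begin{align}\label{eq:rate}
\norm{\x^t-\x^\star}\le\zeta^k\coloneqq\rho^{k+1}q^{k(k+1)/2}\norm{\x^0-\x^\star}\le\epsilon\Big(1-\frac{\mu}{dL}\Big)^{\frac{(k+1)(k+2)}{2}}.
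\end{align}
\end{theorem}

The induction that proves the theorem is in Appendix~\ref{app:main}.

\begin{remark}
Nothing is lost in the constants. The condition imposed in the proof of \citet[Lemma~2]{sliqn} implies, after dropping nonnegative terms and factors that are at least $1$, that $\sigma_0+CM\sqrt L\epsilon\le s/(1+\rho)$, where $s=\rho\mu/L$. Since $s/(1+\rho)\le s/(1+s)\le\ln(1+s)$, every pair $(\epsilon,\sigma_0)$ admitted there satisfies \eqref{eq:small}. The first bound in \eqref{eq:rate} also contains their linear rate $\rho^{k+1}\norm{\x^0-\x^\star}$.
\end{remark}

\begin{remark}
The requirement $\I_i^0\succeq\nabla^2f_i(\x^0)$ in Algorithm~\ref{alg:sliqn} is not printed in the original theorem, but it is part of the initialization used in its proof. It cannot simply be omitted. For $n=1$, $f_1(\x)=\frac12\norm{\x}^2$, $\tilde L=0$ and $\I_1^0=\tau\I$ with $0<\tau<1$, the value of $\sigma$ is negative, while $\x^1=(1-1/\tau)\x^0$ is unbounded as $\tau\to0$ when $\x^0\neq\zero$.
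\end{remark}

\section{CONCLUSION AND FUTURE WORK}

Once the Hessian error is measured by a log-determinant, the rate of SLIQN follows from one invariant. The proof uses the cyclic order only through the fact that each component is visited once per epoch, so it also applies when the order changes between epochs. The determinant identity behind Lemma~\ref{lem:bfgs} is specific to BFGS. We have not treated the variant of SLIQN for the restricted Broyden class that \citet{sliqn} outline in an appendix, and it would be interesting to find an equally short argument for it.

\appendix

\section{CONVERGENCE ANALYSIS OF SLIQN}

\subsection{Proof of Lemma \ref{lem:bfgs}}\label{app:bfgs}

(a) The case $\u=\zero$ is trivial, and otherwise we may take $\norm{\u}=1$. For $\X\succ\zero$, let $S(\X)\coloneqq\X-\X\u\u^\T\X/\ip{\u}{\X\u}$. The map $S$ is monotone, because $\ip{\v}{S(\X)\v}=\min_{\tau\in\Rn}\ip{\v-\tau\u}{\X(\v-\tau\u)}$. Hence
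\[
\G_+-\A=S(\G)-S(\A)\succeq\zero.
\]
In an orthonormal basis that starts with $\u$, the lower right block of $S(\X)$ is the Schur complement of the first entry of $\X$. So $\det\X$ equals $\ip{\u}{\X\u}$ times the determinant of that block. Now $\G_+\u=\A\u$, and therefore $S(\G_+)=S(\G)$. It follows that
\begin{align}\label{eq:det}
\frac{\det\G}{\det\G_+}=\frac{\ip{\u}{\G\u}}{\ip{\u}{\A\u}}\ge1.
\end{align}

(b) Write $\A^{-1/2}\G\A^{-1/2}=\sum_j\lambda_j\v_j\v_j^\T$, with orthonormal $\v_j$ and $\lambda_j\ge1$. Then $\Tr\G=\sum_j\lambda_j\ip{\v_j}{\A\v_j}$. The weights $p_j\coloneqq\ip{\v_j}{\A\v_j}/\Tr\A$ sum to $1$, and each is at least $\frac{\mu}{dL}$. By \eqref{eq:det}, the greedy rule and the weighted AM--GM inequality,
\[
\frac{\det\G}{\det\G_+}=\max_j\frac{G_{jj}}{A_{jj}}\ge\frac{\Tr\G}{\Tr\A}=\sum_jp_j\lambda_j\ge\prod_j\lambda_j^{p_j}\ge\Big(\prod_j\lambda_j\Big)^{\frac{\mu}{dL}}.
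\]
Taking logarithms gives $V(\G,\A)-V(\G_+,\A)\ge\frac{\mu}{dL}V(\G,\A)$. \qed

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

Each $\D_j$ dominates a Hessian, so $\sum_j\D_j\succeq n\mu\I$. Since $\sum_j\nabla f_j(\x^\star)=\zero$, the step \eqref{eq:step} satisfies
\[
\Big(\sum_j\D_j\Big)(\x^t-\x^\star)=\sum_j\w_j,\qquad\w_j\coloneqq\D_j(\z_j-\x^\star)-\nabla f_j(\z_j)+\nabla f_j(\x^\star).
\]
It therefore suffices to show that $\norm{\w_j}\le\mu r_{k+1}$ for each $j$.

Fix $j$, take $m$ and $\B$ as in the hypothesis, and put $\A=\nabla^2f_j(\z_j)$ and $V=V(\B,\A)$. By \eqref{eq:basic}, we have $\A\preceq\D_j\preceq e^{V+2\alpha_m}\A$, so $\norm{\D_j-\A}\le L(e^{V+2\alpha_m}-1)$. The vector $\w_j$ is the sum of $(\D_j-\A)(\z_j-\x^\star)$ and the Taylor remainder $\nabla f_j(\x^\star)-\nabla f_j(\z_j)-\A(\x^\star-\z_j)$. By Assumption~\ref{ass:2} and \eqref{eq:radii}, this remainder has norm at most $\frac12\tilde Lr_m^2\le L\alpha_mr_m$. Thus
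\[
\norm{\w_j}\le L\big(e^{V+2\alpha_m}+\alpha_m-1\big)r_m\le L\big(e^{V+3\alpha_m}-1\big)r_m.
\]
Since $C\ge3$, the last exponent is at most $\delta q^m$. By convexity, $e^{\delta q^m}-1\le q^m(e^\delta-1)=q^m\rho\mu/L$. Hence $\norm{\w_j}\le\mu\rho q^mr_m=\mu r_{m+1}\le\mu r_{k+1}$. \qed

\subsection{Proof of Lemma \ref{lem:visit}}\label{app:visit}

Put $\A=\nabla^2f_i(\z_i)$, $\A_+=\nabla^2f_i(\x^t)$ and $a=1+\alpha_k$. By Assumption~\ref{ass:2} and \eqref{eq:radii}, both $\norm{\K-\A}$ and $\norm{\K-\A_+}$ are at most $\frac12\tilde L\norm{\x^t-\z_i}\le\tilde Lr_k\le\mu\alpha_k$. If $\X,\Y\succeq\mu\I$ and $\norm{\X-\Y}\le\mu\alpha_k$, then $\X\preceq\Y+\mu\alpha_k\I\preceq a\Y$. Consequently,
\[
\A_+\preceq a\K\preceq a^2\A\preceq a^2\B=\D_i\qquad\text{and}\qquad\A\preceq a\K\preceq a^2\A_+.
\]
By the first chain, Lemma~\ref{lem:bfgs}(a) applies to the classic update. It gives $\Q\succeq a\K\succeq\A_+$ and $\det\Q\le a^{2d}\det\B$. The second chain gives $\det\A\le a^{2d}\det\A_+$. Therefore
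\[
V(\Q,\A_+)\le V(\B,\A)+4d\ln a\le V(\B,\A)+4d\alpha_k.
\]
Applying Lemma~\ref{lem:bfgs} to the greedy update yields $\B_+\succeq\A_+$ and $V(\B_+,\A_+)\le qV(\B,\A)+4dq\alpha_k$. Finally, $\alpha_{k+1}=\rho\alpha_k$ and $4dq+C\rho=Cq$, so
\[
V(\B_+,\A_+)+C\alpha_{k+1}\le q\big(V(\B,\A)+C\alpha_k\big)\le\delta q^{k+1}.
\]
Since $\norm{\x^t-\x^\star}\le r_{k+1}$ by hypothesis, $(\x^t,\B_+)\in\cN_i^{k+1}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We show by induction on $t=kn+i$ that the following holds at the start of iteration $t$.
\begin{itemize}
\item If component $j$ has been visited in epoch $k$, then $(\z_j,\D_j)\in\cN_j^{k+1}$.
\item Otherwise, $\big(\z_j,(1+\alpha_k)^{-2}\D_j\big)\in\cN_j^k$.
\end{itemize}
For $t=1$ the claim is that $(\x^0,\I_j^0)\in\cN_j^0$ for all $j$. This holds because \eqref{eq:basic} and \eqref{eq:small} give $V(\I_j^0,\nabla^2f_j(\x^0))+C\alpha_0\le\sigma_0+C\alpha_0\le\delta$.

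Suppose that the claim holds at iteration $t$. Lemma~\ref{lem:step} gives $\norm{\x^t-\x^\star}\le r_{k+1}$, and Lemma~\ref{lem:visit} then places the new pair of component $i$ in $\cN_i^{k+1}$. If $i<n$, this is the claim for $t+1$. If $i=n$, the pair of every component $j$ now lies in $\cN_j^{k+1}$, and the rescaling by $(1+\alpha_{k+1})^2$ gives the claim at the start of epoch $k+1$.

Hence $\norm{\x^t-\x^\star}\le r_{k+1}=\zeta^k$ for every $t\ge1$. The last inequality in \eqref{eq:rate} follows from $\rho<q$ and $\norm{\x^0-\x^\star}\le\epsilon$. \qed

\end{document}
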